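# A Short Proof of the Selection Bounds for Adaptive Top-r Monitoring of Large-Scale Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive top-r scheme of Cao and Zhang (2024) monitors $K\ge2$ independent data streams by summing the $R_n$ largest CUSUM statistics, where $R_n$ is chosen by the step-down Benjamini–Hochberg (BH) rule at level $\alpha$. Their main theorem bounds the mean of $R_n$ when the pre-change and post-change densities are known. We give a short, self-contained proof based on one counting identity and one leave-one-out comparison. It treats the in-control and out-of-control cases together and gives a sharper upper bound: if $m<K$ streams are affected, the mean of $R_n$ is at most $(m+1)/\{1-(K-m)\alpha/K\}$. The printed theorem needs two corrections, both shown to be necessary by examples. One is a misprinted sign. The other makes a strict inequality weak when $m=K-1$ and the two densities have different supports.

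**Keywords:** CUSUM, false discovery rate, leave-one-out, step-down procedure

## 1 Introduction

When many data streams are monitored at once, a change often reaches only a few of them, and their number is unknown. A common strategy is to run the CUSUM procedure of Page (1954) on each stream and combine the local statistics. Tartakovsky et al. (2006) use their maximum, Mei (2010) their sum, and Mei (2011) the sum of the $r$ largest. Cao and Zhang (2024) replace the fixed $r$ by a number $R_n$ computed from the step-down version of the rule of Benjamini and Hochberg (1995). Their Theorem 1 shows that, for small $\alpha$, the mean of $R_n$ is near $1$ in control and near $m+1$ long after $m$ streams have changed.

Theirs is the only proof of this theorem that we know. It writes the mean as a sum of tail probabilities, compares these with binomial tails, applies Chebyshev's inequality term by term, and sums the resulting series. The in-control and out-of-control cases need separate calculations.

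Related quantities have been studied in multiple testing. Finner and Roters (2002) find the exact and limiting distributions of the number of false rejections of stepwise procedures when all hypotheses are true and the p-values are independent. The closest result to ours is Theorem 8 of Benditkis and Janssen (2017). Under a supermartingale assumption, they use optional sampling to bound the expected number of false rejections by $\alpha(m+1)/(1-\alpha)$. Their procedure is the step-down rule of Gavrilov et al. (2009), whose critical values are nonlinear. The shape of our upper bound is therefore not new. Their proof also counts the p-values below the first failed critical value, as ours does. Leaving out one p-value is a standard device for bounding the false discovery rate (FDR). For step-down rules, see Gavrilov et al. (2009), Roquain and van de Wiel (2009), and Roquain and Villers (2011).

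In this article, we apply that device to the selected number itself. Apart from being capped at $K$, this number is an integer $S$ that equals one plus the number of p-values below $\alpha S/K$. Each unaffected stream is counted with probability at most $\alpha\mathbf E(S)/K$. Taking expectations gives a linear inequality for $\mathbf E(S)$, and solving it gives the upper bound.

This argument has three advantages. First, it needs no tail sums, binomial estimates or martingales, and the in-control bound is simply the case $m=0$. Second, the same identity gives the lower bound, and it closes a gap in the original derivation of that bound. Third, it removes the factor $\log(K-1)$ from the in-control bound and the factor of order $K^2$ from the out-of-control bound. None of the results cited above is assumed in the proof.

Section 2 fixes the notation. Section 3 states the bounds and explains the two corrections. Section 4 compares the bounds numerically, and Section 5 concludes. All proofs are in the Appendix.

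## 2 Preliminaries

### 2.1 *False discovery rate control*

Fix $K\ge2$ and $0<\alpha<1$. Given ordered p-values $p_{(1)}\le\dots\le p_{(K)}$, the step-down BH rule compares $p_{(r)}$ with $r\alpha/K$ for $r=1,2,\dots$ and stops at the first $r$ with $p_{(r)}\ge r\alpha/K$. The adaptive top-r scheme uses this stopping index, capped at $K$. The index includes the first comparison that fails, which is why $m+1$ appears in the bounds instead of $m$.

### 2.2 *Change-point detection of large-scale data streams*

The observations $X_{k,n}$, for $1\le k\le K$ and $n\ge1$, are independent. Under $\mathbf P_m$, with expectation $\mathbf E_m$, streams $1,\dots,m$ have density $f_1$ from time one onward, and the other streams have density $f_0$. Thus $\mathbf P_0$ is the in-control law. Starting from $W_{k,0}=0$, define

$$
W_{k,n}=\max\Big(W_{k,n-1}+\log\frac{f_1(X_{k,n})}{f_0(X_{k,n})},\,0\Big),\qquad p_{k,n}=e^{-W_{k,n}}.
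$$

With $p_{(1),n}\le\dots\le p_{(K),n}$ the ordered values, the number of streams selected at time $n$ is

$$
R_n=\min\Big(\Big\{1\le r\le K:\ p_{(r),n}\ge \frac{r\alpha}{K}\Big\}\cup\{K\}\Big). \tag{1}
$$

We write $\mu$ and $\sigma^2$ for the mean and variance of $\log\{f_1(X)/f_0(X)\}$ when $X$ has density $f_1$. They are assumed finite wherever they appear.

## 3 Bounds on the number of selected data streams

Throughout, $K\ge2$, $n\ge1$, $0<\alpha<1$ and $0\le m\le K-1$. Put

$$
a=\frac{(K-m)\alpha}{K},\qquad \delta=\frac{\sigma^2}{n\big[\mu-\frac1n\log(K/\alpha)\big]^2}.
$$

**Theorem 1.** *We have*

$$
1\le \mathbf E_m(R_n)\le\frac{m+1}{1-a}. \tag{2}
$$

*If $\alpha>Ke^{-n\mu}$, then also*

$$
\mathbf E_m(R_n)\ge 1+m(1-\delta). \tag{3}
$$

The theorem of Cao and Zhang follows, in the corrected form below.

**Corollary 1** (Cao and Zhang, 2024, Theorem 1, corrected).

*(a) In control,*

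$$
1\le\mathbf E_0(R_n)<1+\frac{\alpha}{(1-\alpha)^2}\big[\log(K-1)-\alpha+1\big]. \tag{4}
$$

*(b) Suppose that $Ke^{-n\mu}<\alpha<K/\{(m+1)(K-m)\}$, and let $\beta=a/[1-(m+1)a]^2$. Then*

$$
(1-\delta)(m+1)\le\mathbf E_m(R_n)<m+1+\frac{(m+K)(K-m-1)}{2}\,\beta. \tag{5}
$$

*The one exception is that, when $m=K-1$ and the supports $\{f_0>0\}$ and $\{f_1>0\}$ differ, "$<$" in (5) is replaced by "$\le$".*

The original statement assumes $\alpha\le1/2$, which we do not need. Its further assumption $e^{n\mu}>(m+1)(K-m)$ follows from the condition on $\alpha$ in (b). That condition is undefined for $m=K$, so restricting to $m\le K-1$ loses nothing. The two corrections are as follows.

*The sign in (4).* Display (11) of Cao and Zhang has $(1+\alpha)^2$ in the denominator, whereas their proof works with $(1-\alpha)^2$ throughout. The printed version is false in general. Take $K=2$, $n=1$ and $\alpha=1/2$. Let $f_0=1$ on $[0,1]$, and let $f_1$ equal $9/2$ on $[0,1/5]$ and $1/8$ on $(1/5,1]$. Then $R_1=2$ exactly when at least one observation lies in $[0,1/5]$. Hence $\mathbf E_0(R_1)=1+9/25$, which exceeds the printed bound $1+1/9$.

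For large $K$, even the printed version follows from (2). Indeed,

$$
\frac1{1-\alpha}<1+\frac{\alpha}{(1+\alpha)^2}\big[\log(K-1)-\alpha+1\big]
\quad\Longleftrightarrow\quad \log(K-1)>\frac{4\alpha}{1-\alpha},
$$

and the latter holds for every $\alpha\le1/2$ once $K\ge56$.

*Strictness when $m=K-1$.* Let $f_0$ and $f_1$ be uniform on $[0,1]$ and $[0,1/2]$, so that $\mu=\log2$ and $\sigma=0$. Take $K=2$, $m=1$, $n=3$ and $\alpha=1/2$. All the original assumptions hold, but the strict form of (5) would read $2\le\mathbf E_1(R_3)<2$.

We also note a gap in the original proof of the lower bound. Its displays (26) and (27) give a product of $m$ factors, each bounded below by $1-\delta$, while its display (28) uses $1-\delta$ for the whole product. Our proof adds the $m$ probabilities instead of multiplying them, and so confirms the stated bound.

## 4 Numerical comparison

Table 1 evaluates the bounds for $K=100$, $n=200$, $\alpha=0.1$, $f_0\sim N(0,1)$ and $f_1\sim N(1,1)$. The simulated means are taken from Table 5 of Cao and Zhang (2024). They lie between the two bounds of Theorem 1, while the upper bound in (5) exceeds the trivial bound $K$ for each tabulated $m\ge1$ to which it applies.

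**Table 1:** Bounds on $\mathbf E_m(R_n)$, rounded outward. The condition for (5) fails at $m=20$.

| $m$ | 0 | 1 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Lower bound (3) | 1 | 1.97 | 3.93 | 5.88 | 10.76 | 20.53 |
| Simulated mean | 1.1 | 2.1 | 4.2 | 6.3 | 11.6 | 21.9 |
| Upper bound (2) | 1.12 | 2.22 | 4.43 | 6.63 | 12.09 | 22.83 |
| Upper bound (4) or (5) | 1.68 | 764 | 1285 | 2542 | $4.41\times10^6$ | – |

## 5 Conclusion

For independent streams with known densities, both bounds on the mean number of selected streams follow from one counting identity. The upper bound (2) uses nothing about the affected streams except their independence from the others, so it also holds for an arbitrary change time. We have not treated unknown post-change distributions, the average run length or the detection delay.

## Appendix

**Proof of Theorem 1.** Write $\mathbf P=\mathbf P_m$, $\mathbf E=\mathbf E_m$ and $c=\alpha/K$.

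We first recall the classical CUSUM tail bound, with an inductive proof in the manner of Kingman (1970). For an unaffected stream $k$,

$$
\mathbf P(p_{k,t}<u)\le u\qquad\text{for all } u\ge0,\ t\ge0. \tag{6}
$$

This is trivial if $u>1$ or $t=0$. Otherwise, note that $p_{k,t}=\min(p_{k,t-1}/L,\,1)$, where $L=f_1(X_{k,t})/f_0(X_{k,t})$ is independent of $p_{k,t-1}$ and has mean at most $1$. By induction, $\mathbf P(p_{k,t}<u)=\mathbf P(p_{k,t-1}<uL)\le u\,\mathbf E(L)\le u$.

*The identity.* Write $p_k=p_{k,n}$, and let

$$
N(r)=\#\{k:\ p_k<cr\},\qquad S=\min\{r\ge1:\ N(r)<r\}\le K+1.
$$

For $1\le r\le K$, the conditions $N(r)<r$ and $p_{(r),n}\ge cr$ are equivalent, so $R_n=\min(S,K)\ge1$. By the minimality of $S$, we have $S-1\le N(S-1)\le N(S)<S$. Hence $N(S)=S-1$, that is,

$$
S=1+\sum_{k=1}^K\mathbf 1\{p_k<cS\}. \tag{7}
$$

*The upper bound.* Fix $k>m$, and define $S'$ in the same way as $S$, with the same $c$, but with stream $k$ left out of the counts. Then $S'\le S$, and $S'$ is independent of $p_k$. If $p_k\ge cS'$, then stream $k$ contributes to none of $N(1),\dots,N(S')$, so $S=S'$ and $p_k\ge cS$. Therefore, by (6) applied conditionally on $S'$,

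$$
\mathbf P(p_k<cS)\le\mathbf P(p_k<cS')\le c\,\mathbf E(S')\le c\,\mathbf E(S).
$$

Take expectations in (7), bounding each of the first $m$ indicators by $1$. This gives

$$
\mathbf E(S)\le 1+m+a\,\mathbf E(S).
$$

Since $a<1$ and $R_n\le S\le K+1$, we obtain (2).

*The lower bound.* By (7), $S\ge1+\sum_{k\le m}\mathbf 1\{p_k<c\}$. The right side is at most $m+1\le K$, so it is also a lower bound for $R_n$. For $k\le m$, the statistic $W_{k,n}$ is at least the sum of the $n$ log-likelihood ratios of stream $k$. That sum has mean $n\mu>\log(K/\alpha)$ and variance $n\sigma^2$. By Chebyshev's inequality,

$$
\mathbf P(p_k\ge c)=\mathbf P\big(W_{k,n}\le\log(K/\alpha)\big)\le\frac{n\sigma^2}{[n\mu-\log(K/\alpha)]^2}=\delta.
$$

Taking expectations gives (3). □

**Proof of Corollary 1.** (a) The right side of (4) equals

$$
\frac1{1-\alpha}+\frac{\alpha\log(K-1)}{(1-\alpha)^2},
$$

so for $K\ge3$ the claim follows from (2) with $m=0$. For $K=2$, we have $R_n=1+\mathbf 1\{p_{(1),n}<\alpha/2\}$, and (6) gives $\mathbf E_0(R_n)\le1+\alpha<1/(1-\alpha)$.

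(b) The lower bound follows from (3), because $1+m(1-\delta)\ge(1-\delta)(m+1)$.

For the upper bound, the assumption on $\alpha$ gives $0<1-(m+1)a\le1-a<1$, so $\beta>a/(1-a)$. If $m\le K-2$, then $(m+K)(K-m-1)/2\ge m+1$, and (2) gives

$$
\mathbf E_m(R_n)\le m+1+(m+1)\frac{a}{1-a}<m+1+\frac{(m+K)(K-m-1)}{2}\,\beta .
$$

If $m=K-1$, the right side of (5) is $K$, and $R_n\le K$ by (1). Suppose in addition that the supports agree. Both densities integrate to one over that common set, so $\{0<f_1\le f_0\}$ has positive probability under each. With positive probability all $Kn$ observations fall in this set, in which case every $W_{k,n}$ is zero and $R_n=1$. Thus $\mathbf E_m(R_n)<K$. □
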